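# A Sharp Covering Number Lower Bound for the Rademacher Complexity of Lipschitz Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The purpose of this article is to find out by how much covering numbers can overestimate the capacity of Lipschitz classifiers. We measure capacity by the Rademacher complexity of the Lipschitz unit ball on $n$ sample points, maximized over the sampling distribution. We prove that on every totally bounded metric space the standard chaining bound is too large by a factor of at most $C\sqrt{\log n\cdot\log\log\log n}$, and we construct a compact space on which this factor is attained. In particular, among spaces whose covering numbers have order $\varepsilon^{-2}$, the least possible worst case complexity has order
$$\sqrt{\frac{\log n}{n\,\log\log\log n}}.$$
This is smaller than the rate $\sqrt{\log n/n}$ of the unit square. The proof includes a version of the Ajtai–Komlós–Tusnády lower bound which depends only on the masses of balls.

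## 1. Introduction

Von Luxburg and Bousquet (2004) showed that minimizing the Lipschitz constant of a decision function is a large margin method on a metric space. They control its generalization error by the Rademacher complexity of the Lipschitz unit ball, which they estimate in two ways. The first uses duality with bipartite matching, and requires a matching theorem for the space at hand. The second uses only covering numbers (their Theorem 18).

The two approaches agree on cubes of dimension at least three. On the square, covering numbers give $\log n/\sqrt n$, whereas matching gives $\sqrt{\log n/n}$ (their Examples 4 and 5). How large can such a discrepancy be on a general metric space? Could a space with the covering numbers of the square even have complexity $1/\sqrt n$?

We show that the square is almost, but not quite, the extreme case. On every space with covering numbers of order $\varepsilon^{-2}$, and for every large $n$, some distribution has complexity at least a constant times $\sqrt{\log n/(n\log\log\log n)}$. On one such space, no distribution has complexity of larger order. The lower bound is a special case of an inequality which holds for all totally bounded spaces, with an absolute constant.

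Chaining bounds in the underlying space go back to Dudley (1969); see also Boissard and Le Gouic (2014) and Weed and Bach (2019). Kloeckner (2018) showed that the rate $\log n/\sqrt n$ occurs on a Cantor set. On the square, the lower bound is due to Ajtai et al. (1984), and the upper bound for all distributions to Talagrand (1992). On general spaces, the classical lower bounds use one scale at a time, and give only $1/\sqrt n$ for covering numbers $\varepsilon^{-2}$. Boedihardjo (2025) determines the closely related empirical Wasserstein error of a general distribution up to a polylogarithmic factor. Our question concerns what happens inside such factors. For Lipschitz classifiers, Gottlieb et al. (2014) give upper bounds in doubling spaces, and Ashlagi et al. (2026) characterize learnability by total boundedness.

Section 2 states the results and provides two elementary tools. In Section 3 we bound the complexity for a fixed distribution from below by the masses of balls. Section 4 passes from masses to covering numbers, which is where the triple logarithm appears. In Section 5 we construct the extremal space.

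## 2. Complexities and Covering Numbers

Throughout, $(\mathcal X,d)$ is a totally bounded metric space, scaled to have diameter 1. Balls $B(x,r)$ are closed, $N(\varepsilon)$ is the least number of balls of radius $\varepsilon$ covering $\mathcal X$, and $L(f)$ is the Lipschitz constant of $f$. The letters $c,C$ denote positive absolute constants which may change from line to line. A *dyadic* number is an integer power of two.

Let $\mathcal B=\{f:L(f)\le1,\ \|f\|_\infty\le1\}$. For a sample $x_1,\dots,x_n$ and independent uniform signs $\sigma_i$, put
$$\hat R_n=\frac1n\,\mathbb E\sup_{f\in\mathcal B}\sum_i\sigma_if(x_i).$$
Let $R_n(P)$ be its mean over an iid sample from $P$, and let $R_n^*=\sup_PR_n(P)$. A function which satisfies the two constraints of $\mathcal B$ on a subset extends to a member of $\mathcal B$ (McShane, 1934).

With $N_k=\min\{N(2^{-k}),n\}$, define
$$U_n=\frac1{\sqrt n}\sum_{k\ge0}2^{-k}\sqrt{N_k},\qquad V_n=\frac1{\sqrt n}\Big(\sum_{k\ge0}4^{-k}N_k\Big)^{1/2}.$$
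The standard chaining bound is $R_n^*\le CU_n$. To see it, link the sample points through successive nets. At step $k$ there are at most $N_k$ links, of length at most $3\cdot2^{-k}$, and they contribute at most $3\cdot2^{-k}\sqrt{N_k/n}$. This is the bound of von Luxburg and Bousquet without the logarithmic factor in its integrand.

**Theorem 1 (Lower bound by covering numbers)** *For every totally bounded metric space of diameter 1 and every $n\ge100$,*
$$R_n^*\ge\frac{c\,V_n}{\sqrt{\log\log\log n}}.$$

**Theorem 2 (A space easier than the square)** *There is a compact metric space of diameter 1 with $c\varepsilon^{-2}\le N(\varepsilon)\le C\varepsilon^{-2}$ for all $0<\varepsilon\le1$, on which every sample of size $n\ge100$ satisfies*
$$\hat R_n\le C\sqrt{\frac{\log n}{n\log\log\log n}}.$$

**Corollary 3 (Accuracy of the covering number bound)** *Under the assumptions of Theorem 1,*
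$$\frac{c\,U_n}{\sqrt{\log n\cdot\log\log\log n}}\le R_n^*\le CU_n.$$
*Each side is attained, up to constants, by a compact space with $N(\varepsilon)\asymp\varepsilon^{-2}$.*

**Proof** The terms with $k>\log_2n$ contribute at most $C/n$ to $U_n$. Hence $U_n\le C\sqrt{\log n}\,V_n$ by the Cauchy–Schwarz inequality. If $N(\varepsilon)\asymp\varepsilon^{-2}$, then $U_n\asymp\log n/\sqrt n$. The left side is then attained by Theorem 2. The right side is attained by the four-corner Cantor set with the square root of the Euclidean metric (Kloeckner, 2018, Proposition 2.6, together with symmetrization). ■

Our test functions will be sums of local pieces on nested balls. The next lemma obtains such balls by the familiar device of random radii (cf. Bartal, 1996).

**Lemma 4 (Nested balls)** *Let $\alpha\in\{3,11\}$ and let $\Gamma\ge1024$ be dyadic. Consider finitely many pairs $(z,r)$ with nonnegative weights, where $r\le1$ is dyadic and centers with the same $r$ are more than $(2\alpha+4)r$ apart. There are a subfamily carrying a fraction at least $1/(2\log_2\Gamma)$ of the weight, and radii $R\in[\alpha r,(\alpha+1)r]$, with the following property. For any two members with $r'<r$, we have $r'\le r/\Gamma$, and $B(z',128r')$ is either contained in $B(z,R)$ or disjoint from it.*

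**Proof** Keep the heaviest residue class of $\log_2r$ modulo $\log_2\Gamma$, and choose the radii uniformly at random. Delete $(z',r')$ if $|d(z,z')-R|\le128r'$ for some member with $r>r'$. For each $r$ at most one center can cause this, with probability at most $256r'/r$. So each member is deleted with probability at most $256/(\Gamma-1)<1/2$. ■

The resulting balls $Q=B(z,R)$ form a forest under inclusion. We call $r$ the *scale* of $Q$.

**Lemma 5 (Gluing)** *For each ball $Q$ of such a forest, let $\Delta_Q$ vanish outside $B(z,(\alpha-1)r)$ and satisfy $|\Delta_Q|\le Tr$. Assume that $\sum_{Q'\supseteq Q}\Delta_{Q'}$ is $T$-Lipschitz on $Q$. Then $F=\sum_Q\Delta_Q$ satisfies $L(F)\le5T$ and $\|F\|_\infty\le2T$.*

**Proof** The balls containing both $x$ and $y$ contribute at most $Td(x,y)$ to $|F(x)-F(y)|$. If $\Delta_Q(x)\ne0$ and $y\notin Q$, then $r\le d(x,y)$. Scales decrease geometrically, so these terms contribute at most $2Td(x,y)$. The same holds with $x$ and $y$ exchanged. The bound on $\|F\|_\infty$ is again a geometric sum. ■

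## 3. A Lower Bound by Masses of Balls

In this section $|A|$ is the number of sample points in $A$, counted with multiplicity. Define
$$S(x)^2=\sum_{k\ge0}\frac{4^{-k}}{|B(x,2^{-k})|},\qquad S_{P,n}(x)^2=\sum_{k\ge0}\frac{4^{-k}}{1+nP(B(x,2^{-k}))}.$$

**Theorem 6 (Square function bound)** *For every sample, every distribution $P$ and every $\lambda>0$,*
$$n\hat R_n\ge c\lambda\,|\{i:S(x_i)\ge\lambda\}|,\qquad R_n(P)\ge c\lambda\,P(S_{P,n}\ge\lambda).$$

**Example 1 (Two-dimensional distributions)** *Suppose that $P(B(x,r))\le Ar^2$ for all $x$ and $r$. Each $k$ with $4^k\le n$ contributes at least $1/(2An)$ to $S_{P,n}^2$. Hence $R_n(P)\ge c\sqrt{\log n/(An)}$, whatever the geometry of $\mathcal X$.*

The second inequality of Theorem 6 follows from the first. Condition on $x_i=x$, and put $n_k=|B(x,2^{-k})|$ and $\bar n_k=1+nP(B(x,2^{-k}))\ge\mathbb En_k$. The Cauchy–Schwarz inequality gives
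$$S_{P,n}(x)^4\le S(x)^2\sum_k4^{-k}n_k/\bar n_k^2.$$
The last sum has mean at most $S_{P,n}(x)^2$. Thus $S(x)^2\ge S_{P,n}(x)^2/2$ with probability at least $1/2$.

For the first inequality we follow the plan of Ajtai et al. (1984): add randomly signed bumps at all scales, and stop where the slope becomes large. In the plane, the coarse bumps are nearly affine on a small ball, so that only two random sums have to be controlled there. In a metric space, each new scale may bring new directions. We deal with this by repeatedly replacing each bump by a Lipschitz extension of its values on a small net.

### 3.1 Choosing the Sites

**Lemma 7 (Sites)** *There is an absolute constant $\eta>0$ with the following property. Every sample has a subsample $Y$, a number $\lambda_*$ with $\lambda_*|Y|\ge\sup_\lambda\lambda|\{S\ge\lambda\}|$, and a forest of balls of $Y$ as in Lemma 4, with $\alpha=3$ and $\Gamma=1024$. These balls $Q$, called sites, have centers $z_Q$ and scales $r_Q$, and satisfy:*

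1. *If $Q'$ is a descendant of $Q$, then $|Q'|\le|Q|/2$.*
2. *There is a core $G_Q\subset B(z_Q,r_Q)$ with $|G_Q|\ge\eta|Q|$. For $0<\delta\le1$, it has a $\delta r_Q$-net which contains $z_Q$ and has at most $(256/\delta)^3$ points.*
3. *The numbers $a_Q=r_Q/(\lambda_*\sqrt{|Q|})$ satisfy $\sum_{Q\ni x}a_Q^2\le1/4$ for all $x\in Y$, and $\sum_Qa_Q^2|G_Q|\ge\eta|Y|$.*

**Proof** Write $S_Y$ for the square function computed in a subsample $Y$. It can only increase when points are removed. Choose $Y$ to maximize $|Y|\min_YS_Y$, and put $\lambda=\min_YS_Y$ and $\lambda_*=64\lambda$. Maximality gives the required bound on $\lambda_*|Y|$. It also shows that $A=\{x\in Y:S_Y(x)\le2\lambda\}$ contains at least half of $Y$. From now on, balls are taken in $Y$.

Let $\beta_k(x)=4^{-k}/|B(x,2^{-k})|$. Call $k$ *good* for $x$ if $\beta_j(x)\le2^{|j-k|}\beta_k(x)$ for all $j\ge0$. For every $j$, an index $k$ maximizing $2^{-|j-k|}\beta_k(x)$ is good. Summing over $j$ shows that the good indices carry at least a third of $S_Y(x)^2$. With $G_k=\{x\in A:k\text{ is good for }x\}$ we obtain
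$$\sum_k\sum_{x\in G_k}\beta_k(x)\ge\lambda^2|Y|/6.$$

Fix $k$, and put $\rho=2^{-k}$ and $r=\rho/64$. For $x\in G_k$, goodness gives
$$|B(x,2^{-j}\rho)|\ge8^{-j}|B(x,\rho)|\quad(j\ge0),\qquad |B(x,2\rho)|\ge2|B(x,\rho)|\quad(\text{if }k\ge1).\tag{1}$$
Consider a subset of $G_k$ inside a ball of radius $\rho/4$, with mutual distances greater than $t\rho$, where $t\le1$. It has at most $(4/t)^3$ points. Indeed, the balls of radius $t\rho/2$ around its points are disjoint and lie in $B(x,\rho)$ for each member $x$. Choose $x$ with the smallest $|B(x,\rho)|$ and apply (1).

Put $G(z)=G_k\cap B(z,r)$. Select centers greedily: among the points of $G_k$ not yet within $\rho/4$ of a center, take one with the largest $|G(z)|$. By the packing bound, at most $256^3|G(z)|$ points are newly covered. By (1), each of them has $\beta_k(x)\le8\beta_k(z)$. Using finitely many $k$, we get
$$\sum_{(k,z)}\beta_k(z)|G(z)|\ge c\lambda^2|Y|.\tag{2}$$

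A point $y$ lies in at most one ball $B(z,4r)$ for each $k$. If $z_*$ is the center of the finest of these balls, then $\beta_k(z)\le4\beta_{k+1}(z_*)$ for all of them. Therefore
$$\sum_{(k,z):\,y\in B(z,4r)}\beta_k(z)\le16\lambda^2.\tag{3}$$
Summing (3) over $y$ shows that, for small $\eta$, discarding the pairs with $|G(z)|<\eta|B(z,4r)|$ preserves (2) with half the constant.

Apply Lemma 4 to the remaining pairs, with the weights in (2), and let $G_Q=G(z_Q)$. Property 1 follows from the second part of (1), and Property 2 from the packing bound. By (1) we have $64^{-2}\beta_k(z_Q)\le r_Q^2/|Q|\le64\beta_k(z_Q)$. So Property 3 follows from (2) and (3), after decreasing $\eta$. ■

### 3.2 Re-extending the Bumps

Fix $x\in Y$, and let $Q_1\supset\dots\supset Q_M$ be the sites containing it. We write $z_l,r_l,a_l,G_l$ for the data of $Q_l$. The objects constructed at step $l$ will depend on $x$ only through $Q_l$.

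Let $A_l$ be the mean of the signs in $Q_l$, let $A_0=0$, and put $\xi_l=\sqrt{|Q_l|}\,(A_l-A_{l-1})$. Then $\xi_l=\langle\sigma,h_l\rangle$ for orthogonal vectors $h_l$ of norm at most 1. By Property 1,
$$\mathbb E\,\sigma_x\xi_l\ge\tfrac12|Q_l|^{-1/2}.\tag{4}$$

We schedule the re-extensions by the clock $t_l=a_1^2+\dots+a_l^2\in[0,1)$, with $t_0=0$. A half-open dyadic subinterval of $[0,1)$ has *level* $i\ge1$ if its length is $2^{1-i}$. For such an interval $I$, put
$$J(I)=\{j:t_{j-1}\text{ lies in the left half of }I\},\qquad W(I)=\{l:t_l\text{ lies in the right half of }I\}.$$
For $j\le l$, let $I(j,l)$ be the smallest dyadic interval containing $t_{j-1}$ and $t_l$. Thus $I(j,l)=I$ exactly when $j\in J(I)$ and $l\in W(I)$. If $W(I)\ne\emptyset$, then $\sum_{j\in J(I)}a_j^2\le2^{1-i}$.

For an integer $q\ge2$ to be chosen later, put
$$g_i=qi,\qquad m_i=g_i^2+1,\qquad\delta_i=\frac1{4m_i\,i(i+1)},\qquad L_{i,s}=1+\frac1{4(i+1)}+s\delta_i.$$
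Let $u_l=(2r_l-d(z_l,\cdot))_+$, and let $Z_{l,i}$ be the $(\delta_ir_l/12)$-net of $G_l$ from Lemma 7.

The $j$-th bump starts as $\varphi_j^{j-1}=u_j$. For $l\ge j$, let $I(j,l)$ have level $i$, and let $l$ be the $s$-th element of $W(I(j,l))$. If $s>m_i$, put $\varphi_j^l=\varphi_j^{l-1}$. Otherwise put
$$\varphi_j^l(y)=\max\Big\{0,\ \ \varphi_j^{l-1}(y)-\delta_iu_l(y),\ \ \max_{p\in Z_{l,i}}\big(\varphi_j^{l-1}(p)-L_{i,s}\,d(p,y)\big)\Big\}.\tag{5}$$
Write $\delta_{j,l}=\delta_i$ when (5) is applied, and $\delta_{j,l}=0$ otherwise.

For fixed $j$, the intervals $I(j,l)$ increase with $l$. Hence $\sum_l\delta_{j,l}\le\sum_im_i\delta_i=1/4$. Moreover, $L_{i',m_{i'}}\le L_{i,0}$ for $i'>i$. By induction, the function (5) has Lipschitz constant at most $L_{i,s}\le5/4$, and
$$0\le\varphi_j^{l-1}-\varphi_j^l\le\delta_{j,l}u_l,\qquad\varphi_j^l(z_l)=\varphi_j^{l-1}(z_l).\tag{6}$$
In particular,
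$$\varphi_j^M(x)\ge r_j/2\quad\text{if }x\in G_j.\tag{7}$$

The reason for using (5) is that it forgets the old function near the core. Suppose that $d(y,G_l)\le\delta_ir_l/12$. Then $u_l(y)\ge r_l/2$, and some $p\in Z_{l,i}$ is within $\delta_ir_l/6$ of $y$. For this $p$,
$$\varphi_j^{l-1}(p)-L_{i,s}d(p,y)\ge\varphi_j^{l-1}(y)-\delta_ir_l/2.$$
So *the middle term of (5) can be omitted at such a point $y$*.

Call $x$ *regular* if the following holds for every $i$ and every interval $I$ of level $i$ for which $W(I)$ has at least $m_i$ elements: there is an $l$ such that $l$ and $l+g_i$ are among the first $m_i$ elements of $W(I)$, and $Q_{l+g_i}$ meets $G_l$. In that case, all of $Q_{l+g_i}$ is within $8\cdot1024^{-g_i}r_l\le\delta_ir_l/12$ of $G_l$.

**Lemma 8 (Most points are regular)** *The fraction of points of $Y$ which are not regular is at most $\sum_{i\ge1}2^{i-1}(1-\eta)^{qi}$.*

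**Proof** Choose $x$ uniformly in $Y$, and reveal its sites one by one. Given $Q_l$, the point is uniform in $Q_l$. The event that $Q_{l+g_i}$ exists and misses $G_l$ forces $x\notin G_l$, so its conditional probability is at most $1-\eta$. It is decided after $g_i$ further steps. The index $\min W(I)$ is a stopping time. Failure for $I$ requires the event to occur at each $l=\min W(I)+sg_i$ with $0\le s<g_i$, which has probability at most $(1-\eta)^{g_i}$. Now sum over $I$. ■

Put
$$F_l=\sum_{j\le l}a_j\xi_j\varphi_j^l,\qquad\Theta_l=L(F_l|_{Q_l})+a_l|\xi_l|.$$
To bound $\Theta_l$ we use the following lemma, which is proved in the appendix.

**Lemma 9 (Slopes of maxima)** *Let $\varphi_j$, $j\in J$, be finitely many 2-Lipschitz functions on a finite set, of the form $\varphi_j(y)=\max_{1\le p\le D}(\alpha_{j,p}+\psi_p(y))$. Let $\xi_j=\langle\sigma,h_j\rangle$ for orthogonal vectors $h_j$ of norm at most 1. Then, for all real $a_j$,*
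$$\Big\|L\Big(\sum_ja_j\xi_j\varphi_j\Big)\Big\|_4\le CD\Big(\sum_ja_j^2\Big)^{1/2}.$$

**Lemma 10 (Slopes along a branch)** *If $x$ is regular, then $\mathbb E\max_l\Theta_l\le C_q$, where $C_q$ depends only on $q$.*

**Proof** Call an interval $I$ of level $i$ *complete at $l$* if at least $m_i$ elements of $W(I)$ are at most $l$. Let $X_I$ be the maximum, over these $l$, of the Lipschitz constant of $\sum_{j\in J(I)}a_j\xi_j\varphi_j^l$ on $Q_l$. Put $X_I=0$ if there is no such $l$.

From step $\min W(I)$ on, all bumps $j\in J(I)$ undergo the same operations (5), and there are at most $im_i$ of these. By regularity, in one of them the middle term can be omitted on every $Q_l$ under consideration. After that operation, the bumps have the form required in Lemma 9. Each later operation preserves this form and adds at most $C\delta_i^{-3}$ terms to the maximum. We apply Lemma 9 to each of the at most $im_i$ resulting families and obtain
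$$\|X_I\|_4\le C(im_i)^2\delta_i^{-3}2^{-i/2}.$$
There are $2^{i-1}$ intervals of level $i$. Hence the maximum $X_i$ of their $X_I$ satisfies
$$\mathbb EX_i\le C(im_i)^2\delta_i^{-3}2^{-i/4}.$$
Fourth moments also show that $X_i'=\max\{a_j|\xi_j|:a_j^2\le2^{1-i}\}$ has mean at most $C2^{-i/4}$.

Now fix $l$. The *anchor* of $j\le l$ is the largest of the intervals $I(j,j),\dots,I(j,l)$ which is complete at $l$. If there is none, the anchor is $I(j,j)$. The indices with a given complete anchor $I$ are exactly those of $J(I)$, because their lists of intervals agree from $I$ onward. An incomplete anchor of level $i$ belongs to a single index $j$, and this index has $a_j^2\le2^{1-i}$.

After an anchor of level $i$, the list contains only incomplete intervals of distinct smaller levels. These account for at most $(i-1)m_i$ steps. The anchor therefore contains one of the last $im_i$ clock values up to $t_l$. So there are at most $im_i$ anchors of level $i$, and
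$$\Theta_l\le\sum_{i\ge1}im_i\,(X_i+3X_i').$$
The right side does not depend on $l$. Its mean is bounded in terms of $q$, because $m_i$ and $1/\delta_i$ are polynomials in $i$. ■

### 3.3 Stopping

**Proof of Theorem 6** Fix $T>0$, and call $Q_l$ *active* if $\Theta_1,\dots,\Theta_l\le T$. Let $\Delta_l=F_l-F_{l-1}$, where $F_0=0$. By (6), $\Delta_l$ vanishes outside $B(z_l,2r_l)$ and equals $2r_la_l\xi_l$ at $z_l$. If $Q_l$ is active, then $\Delta_l$ is $2T$-Lipschitz on $Q_l$, and so $|\Delta_l|\le6Tr_l$. Let $F$ be the sum of these increments over all active sites. By Lemma 5, $F/(30T)$ extends to a member of $\mathcal B$. It is independent of the signs outside $Y$, and hence
$$30T\,n\hat R_n\ge\sum_{x\in Y}\mathbb E\,\sigma_xF(x).$$

Fix $x$. For the function without stopping, (4) and (7) give
$$\mathbb E\,\sigma_xF_M(x)\ge\frac{\lambda_*}4\sum_{j:\,x\in G_j}a_j^2.$$
Stopping subtracts the terms $\mathbb E[\sigma_x\Delta_l(x)\mathbb 1_{Q_l\text{ inactive}}]$. The last two factors are invariant under permutations of the signs in $Q_l$, so we may replace $\sigma_x$ by $A_l$. Khintchine's inequality and (6) give
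$$\|A_l\|_4\le\frac{C\lambda_*a_l}{r_l},\qquad\|\Delta_l(x)\|_4\le Cr_lw_l,\qquad\text{where }w_l^2=a_l^2+\sum_{j<l}a_j^2\delta_{j,l}^2.$$
Both $\sum a_l^2$ and $\sum w_l^2$ are at most 1. By Hölder's inequality, the subtracted terms total at most $C\lambda_*\operatorname{Prob}(\max_l\Theta_l>T)^{1/2}$. Here $C$ depends on neither $q$ nor $T$.

Let $\pi_q$ be the bound of Lemma 8. We sum over $x$, using Property 3 and Lemma 10, to get
$$30T\,n\hat R_n\ge\lambda_*|Y|\Big(\frac\eta4-C\pi_q-C\sqrt{C_q/T}\Big).$$
Choose first $q$ and then $T$ as absolute constants such that the bracket is at least $\eta/8$. ■

## 4. From Masses to Covering Numbers

A point $p$ of a net contributes to the covering numbers. Yet Theorem 6 may hardly notice it, if the mass increases steeply with the distance from $p$. We show that there are three possibilities. The total increase near $p$ may be modest. The mass near $p$ may form a two-dimensional sheet, which Theorem 6 notices at a slightly smaller scale. Or every Lipschitz function can be flattened near $p$, which makes room for a much steeper bump.

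### 4.1 Choosing the Distribution

Let $K=\lceil\log_2n\rceil$. Construct $Y_0\subset\dots\subset Y_{K-1}=Y$ by adding, at stage $k$, points at distance greater than $2^{-k}$ from all previous ones. A stage ends when this is impossible or when there are $n$ points. Then $|Y_k|\ge N_k$. For a point $p$ added at stage $k$, put $e_p=2^{-k}$ and $r_p=e_p/32$. The number $\mathcal E=\sum_pe_p^2$ satisfies $nV_n^2\le3\mathcal E$. The *weight* of a set of points is its contribution to $\mathcal E$. From now on we work inside $Y$.

For a probability measure $\nu$ on $Y$, define
$$\mu(p)=\frac{e_p^2}{4\mathcal E}+\frac1{4|Y|}+\frac{\nu(p)}2,\qquad\beta(x,\rho)=\frac{\rho^2}{\mu(B(x,\rho))},\qquad S_\mu(x)^2=\sum_{\rho\le1\text{ dyadic}}\beta(x,\rho).$$
The function $S_\mu$ depends continuously on $\nu$. By Kakutani's fixed point theorem, we can choose $\nu$ supported on the maximizers of $S_\mu$. These maximizers then have $\mu$-mass at least $1/2$. Since $n\mu(p)\ge1/4$, we also have $S_{\mu,n}^2\ge S_\mu^2/(5n)$. Theorem 6 gives
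$$n(R_n^*)^2\ge c\max_YS_\mu^2\ge c\int S_\mu^2\,d\mu.\tag{8}$$

Let $H$ be the least dyadic integer with $48HK\le2^{H/40-1}$. Then $H\ge1024$ and $\log H\le C\log\log\log n$. To prove Theorem 1, it suffices to show that
$$n(R_n^*)^2\ge c\,\mathcal E/\log H.\tag{9}$$

The balls $B(p,12r_p)$ of one stage are disjoint, so their masses sum to at most $K$ over all stages. Hence the points with
$$\mu(B(p,12r_p))\le2Ke_p^2/\mathcal E\le8K\mu(p)\tag{10}$$
have weight at least $\mathcal E/2$. We divide these points into three classes.

Fix such a point $p$, and write $r=r_p$, $s=r/H$ and $m_p=\mu(B(p,r))/H$. For a 1-Lipschitz function $u$ on $B(p,10r)$ with $u(p)=0$, define the slabs
$$A(a,t)=\{x:|u(x)-a|\le s,\ d(p,x)\le t\},\qquad A^+(b,t)=\{x:|u(x)-b|\le7s,\ d(p,x)\le t\}.$$
A *leak* of $u$ is a triple $(a,b,t)$ with $|a|,|b|\le2r$ and $t\le5r$ such that
$$\mu(A(a,t))\ge m_p\qquad\text{and}\qquad\mu(A(a,t))>6\,\mu\big(A^+(b,t+|a-b|+9s)\big).\tag{11}$$
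Informally, the mass at level $a$ of $u$ does not continue to level $b$. We call $p$

- *light* if $\mu(B(p,r))\le H^7e_p^2/\mathcal E$;
- *leaky* if it is not light, $\mu(B(p,10r))\ge2\mu(B(p,6r))$, and every such $u$ has a leak;
- *sealed* otherwise.

One of the three classes has weight at least $\mathcal E/6$.

### 4.2 Light and Sealed Points

**Lemma 11 (Shells)** *Let $m$ be a finite measure on $\mathbb R$, and write $m(t)=m((-\infty,t])$. Assume that $m(t_0)>0$ and $m(t_0+r)\le2^{J-1}m(t_0)$. Then there are intervals $[t_i,t_i+g_i]\subset[t_0,t_0+r]$ and disjoint sets $\Sigma_i\subset(-\infty,t_i]$ with*
$$g_i\ge\frac r{2J},\qquad\sum_ig_i\ge\frac r2,\qquad m(t)\le4m(\Sigma_i)\ \text{ for all }t<t_i+g_i.$$

**Proof** Let $t_{i+1}$ be the first $t$ with $m(t)\ge2m(t_i)$, and stop on reaching $t_0+r$. There are at most $J$ gaps $g_i=t_{i+1}-t_i$. The sets $\Sigma_0=(-\infty,t_0]$ and $\Sigma_i=(t_{i-1},t_i]$ have mass at least $m(t_i)/2$. Discard the gaps shorter than $r/(2J)$. ■

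**Lemma 12 (Light points)** *If the light points have weight at least $\mathcal E/6$, then (9) holds.*

**Proof** For a light point $p$, apply Lemma 11 to the distribution of $d(p,\cdot)$, with $t_0=0$ and $J=3+7\log_2H$. For each shell, take a dyadic $\rho\in[g_i/2,g_i)$. The integral of $\beta(\cdot,\rho)$ over the shell is at least $\rho^2/4$. Therefore
$$\int_{B(p,r_p)}\ \sum_{r_p/(4J)\le\rho\le r_p}\frac{r_p}{J\rho}\,\beta(x,\rho)\,d\mu(x)\ge\frac{r_p^2}{16J},$$
where $\rho$ runs over dyadic numbers. For fixed $x$ and $\rho$, at most one $p$ of each stage occurs on the left, and the coefficients $r_p/(J\rho)$ sum to at most 8. Sum over $p$ and use (8). ■

**Lemma 13 (Sealed points)** *If the sealed points have weight at least $\mathcal E/6$, then (9) holds.*

**Proof** We show that every sealed point satisfies
$$\int_{B(p,6r)}\ \sum_{s\le\rho\le r}\beta(x,\rho)\,d\mu(x)\ge cr^2,\tag{12}$$
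again with $\rho$ dyadic. A pair $(x,\rho)$ occurs here for at most $1+\log_2H$ points $p$. So (12) and (8) imply the lemma.

If $\mu(B(p,10r))<2\mu(B(p,6r))$, the term $\rho=r$ gives (12). Otherwise some $u$ has no leak. Fix $b\in[-r,r]$ and put $m(t)=\mu(A^+(b,t))$. The ball $B(p,r)$ is covered by $H$ slabs $A(a,r)$ with $|a|\le r$, and one of them has mass at least $m_p$. As there is no leak, $m(4r)\ge m_p/6$. Together with (10), this gives $m(5r)\le48HK\,m(4r)$.

Apply Lemma 11 with $t_0=4r$ and $J=H/40$, so that $g_i\ge20s$. For each shell take a dyadic $\rho\in(g_i/40,g_i/20]$; then $s\le\rho\le r/20$. If $x\in A^+(b,t_i)$, the ball $B(x,\rho)$ is covered by $\rho/s$ slabs $A(a,t_i+\rho)$ with $|a-b|\le8\rho$. Each of them has mass at most $6m(t_i+18\rho)$. For a slab of mass at least $m_p$, this holds because there is no leak. For the others, it holds because $m_p\le6m(4r)$. Since $18\rho<g_i$, we obtain
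$$\mu(B(x,\rho))\le24\,(\rho/s)\,m(\Sigma_i).$$
The shell therefore contributes at least $\rho s/24$. Summing over the shells, the integrand of (12) has integral at least $crs$ over $A^+(b,5r)$.

Finally, integrate over $b\in[-r,r]$. Each $x$ is counted for a set of $b$ of length at most $14s$, and (12) follows. ■

### 4.3 Leaky Points

Lipschitz functions can be flattened on sets which curves hardly meet (Alberti et al., 2010; Bate, 2020). Here we need a quantitative operation in the same spirit. At a leak, we move slope from a heavy slab to a light one.

**Lemma 14 (Moving slope)** *Let $p$ be leaky, let $Q\supset B(p,10r)$, and let $f$ be $L$-Lipschitz on $Q$, where $L\ge2$. Partition $Q$ into atoms of diameter at most $s/2$. There are a set $A\subset B(p,5r)$ with $\mu(A)\ge m_p$ and a function $\omega$ vanishing outside $B(p,10r)$, with $|\omega|\le12s$, such that the following holds for $\chi=(s-d(\cdot,A))_+$.*

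*Both functions $f+\omega\pm\chi$ are $(L+3)$-Lipschitz on $Q$. The atoms can be divided into down, neutral and up atoms, on which both functions have Lipschitz constant at most $L-1$, $L$ and $L+2$, respectively. The down atoms have at least six times the mass of the up atoms.*

**Proof** Let $(a,b,t)$ be a leak of $u=(f-f(p))/L$, and let $A=A(a,t)$. By (11), $|a-b|>6s$. Replacing $f$ by $-f$ if necessary, we assume that $b>a$. Put $a'=a-3s$, $b'=b+3s$ and $t'=t+2s$, and define on $Q$
$$\psi=\Big(\min\{u-a',\ \ 6s,\ \ u-a'+t'-d(p,\cdot),\ \ b'-u\}\Big)_+,\qquad\omega=-2\psi.$$
Where $\psi>0$ we have $d(p,\cdot)<t'+b'-a'<10r$. Moreover, $f+\omega=f(p)+(L-2)u+2v$, where
$$v=u-\psi=\min\Big\{u,\ \max\{a',\ \ u-6s,\ \ a'-t'+d(p,\cdot),\ \ 2u-b'\}\Big\}.$$
The function $v$ is 2-Lipschitz, which gives the bound $L+3$.

On the set $\{|u-a|\le3s,\ d(p,\cdot)\le t'\}$ we have $v=a'$. The atoms contained in this set are the down atoms. On them the Lipschitz constant is at most $(L-2)+1$. They cover $A$, and $\chi$ vanishes on all other atoms.

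Among the other atoms, the up atoms are those meeting
$$Z=\{|u-b|\le3s,\ d(p,\cdot)\le t'+b'-a'\}.$$
On them the constant is at most $(L-2)+4$. They lie in $A^+(b,t+b-a+9s)$, so (11) gives the claim about masses.

A remaining atom misses $Z$, and it lies in $\{u\le b'\}$ or in $\{u>b-3s\}$. In the first case, the last term in the definition of $\psi$ can be omitted on it. In the second case, $\psi$ vanishes on it. In both cases $v$ is 1-Lipschitz on the atom. ■

It is convenient to test against Gaussian noise. Let $g_p$ be independent standard Gaussian variables, and put $\mathcal G(f)=\sum_pg_p\sqrt{\mu(p)}f(p)$.

**Lemma 15 (Gaussian noise)** $\ \mathbb E\sup_{f\in\mathcal B}\mathcal G(f)\le C\sqrt n\,R_n^*$.

**Proof** Condition on the $|g_p|$, and note that $\mathbb E\sum_pg_p^2\mu(p)=1$. It then suffices to bound $\mathbb E\sup_f\sum_p\sigma_pw_pf(p)$ for $w_p\ge0$ with $\sum w_p^2=1$. Draw $n$ points from $P(p)=(w_p^2+1/|Y|)/2$, and let $Z_p$ be the sum of the signs falling on $p$. Then $\mathbb EZ_p^2=nP(p)\ge1/2$ and $\mathbb EZ_p^4\le5(nP(p))^2$. Hence $\mathbb E|Z_p|\ge\sqrt{n/10}\,w_p$. Given their absolute values, the $Z_p$ have independent symmetric signs. Jensen's inequality and the contraction principle finish the proof. ■

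**Lemma 16 (Leaky points)** *If the leaky points have weight at least $\mathcal E/6$, then $n(R_n^*)^2\ge c\,\mathcal E$.*

**Proof** Apply Lemma 4 to the leaky points, with $\alpha=11$ and $\Gamma=256H$. We obtain a forest of balls $Q_p$ of depth at most $K$, whose centers have weight at least $\mathcal E/(12\log_2\Gamma)$. Partition each $Q_p$ into its children and the remaining single points. These atoms have diameter at most $24r_p/\Gamma\le s_p/2$, where $s_p=r_p/H$.

*The construction.* We process the forest from the roots down, starting with the zero function. Each ball receives a label which bounds the Lipschitz constant of the current function on it. Roots have label 2. A ball with label greater than $H$ is *dead*: we change nothing on it, and its atoms inherit the label.

On a live ball $Q_p$ with label $L$, apply Lemma 14. Let $D$ be the union of the atoms meeting $A$, and $D'$ the union of those meeting $Q_p\setminus B(p,6r_p)$. Then $\chi\ge s_p/2$ on $D$ and $\chi=0$ on $D'$. As $p$ is leaky, $\mu(D')\ge\mu(D)\ge m_p$. Put
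$$h_p=\kappa_p\Big(\frac{\mathbb 1_D}{\mu(D)}-\frac{\mathbb 1_{D'}}{\mu(D')}\Big),\qquad\zeta_p=\mathcal G(h_p),$$
where $\kappa_p\ge\sqrt{m_p/2}$ normalizes $h_p$ in $L_2(\mu)$. Add $\omega+\operatorname{sgn}(\zeta_p)\chi$ to the current function. Give the down, neutral and up atoms the labels $\max\{2,L-1\}$, $L$ and $L+2$, respectively.

Each increment is bounded by $13s_p$. By Lemma 5 with $T=2H$, the final function $F$ is such that $F/(10H)$ extends to a member of $\mathcal B$.

*Few balls die.* By the mass comparison in Lemma 14, processing $Q_p$ increases the integral of $2^{\text{label}}$ by at most $2\mu(Q_p)$. The final integral is therefore at most $4+2K$. The center of a dead ball has final label greater than $H$, and $e_p^2\le4\mathcal E\mu(p)$. So the dead centers have weight at most $4\mathcal E(4+2K)2^{-H}$. Since $2^H\ge(96HK)^{40}$, the live centers have weight at least $c\,\mathcal E/\log H$, for every outcome of the noise.

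*The gain.* Each $h_p$ has mean zero, is supported on $Q_p$, and is constant on its atoms. Hence the $h_p$ are orthonormal. Each is determined by the earlier variables $\zeta$. By rotation invariance, $\zeta_p$ is standard Gaussian given the past, and the noise orthogonal to all the $h_p$ has conditional mean zero given all the $\zeta_p$. Thus
$$\mathbb E\,\mathcal G(F)=\mathbb E\sum_{p\text{ live}}\zeta_p\int h_pF\,d\mu.$$
On $Q_p$, the function $F$ is a sum of three parts. The first, which includes $\omega$, is determined before $\zeta_p$ is revealed, and contributes zero in expectation. The second is $\operatorname{sgn}(\zeta_p)\chi$, and contributes at least $|\zeta_p|\kappa_ps_p/2$. The third comes from descendants and is bounded by $26s_p/\Gamma$. Since $\int|h_p|\,d\mu=2\kappa_p$, it cancels at most half of the second.

As $p$ is not light, $m_p\ge H^6e_p^2/\mathcal E$. Consequently,
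$$\mathbb E\,\mathcal G(F)\ge c\,\mathbb E\sum_{p\text{ live}}s_p\sqrt{m_p}\ge\frac{cH^2}{\sqrt{\mathcal E}}\,\mathbb E\sum_{p\text{ live}}e_p^2\ge\frac{cH^2\sqrt{\mathcal E}}{\log H}.$$
Divide by $10H$ and apply Lemma 15. ■

Lemmas 12, 13 and 16 establish (9) in all three cases. This proves Theorem 1.

## 5. A Space Easier than the Square

The proof of Lemma 13 suggests how to lose the factor $\log H$. We need sheets which look two-dimensional over $\log H$ scales, and across which the mass decays exponentially. We nest such sheets by edge replacement, in the manner of Laakso (2002). Transportation costs will be bounded by the energy of flows, an approach familiar from Euclidean matching (cf. Ambrosio et al., 2019).

Every edge has resistance 1, whatever its length. The *energy* of a flow is the sum of its squares over the edges. The *effective resistance* between two vertices is the least energy of a unit flow between them. It satisfies the triangle inequality (Lyons and Peres, 2016, Chapter 2).

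### 5.1 The Sheet

Let $H\ge8$ be dyadic and put $\tau=H^{-H}$. Take the *grid points* $(i,j)\in\{0,\dots,H\}^2$. Collapse the row $j=0$ to a lower terminal and the row $j=H$ to an upper terminal. Column $i\in\{1,\dots,H\}$ consists of the *bars* from $(i-1,j)$ to $(i,j+1)$ and from $(i,j)$ to $(i-1,j+1)$, for $0\le j<H$.

Put $w_i=2^{-i-1}$ for $i<H$ and $w_H=2^{-H}$, so that $\sum_i2w_i=1$. A bar in column $i$ is a path of $1/(H\tau)$ steps, and each step consists of $w_i/\tau$ parallel edges of length $\tau$. We call the resulting graph the *sheet*. Its terminals are at distance 1, and every vertex lies on an upward path of length 1 between them.

**Lemma 17 (Resistances in the sheet)** *The sheet has $\tau^{-2}$ edges and carries a unit flow of energy 1 between its terminals. The effective resistance $R(x)$ from a vertex $x$ to the lower terminal is at most $2^H$. Its mean at the lower endpoint of a uniformly chosen edge is at most 10.*

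**Proof** Column $i$ has $2w_i\tau^{-2}$ edges. Each non-terminal vertex has equally many edges above and below it. So sending $\tau$ upward through every edge is a unit flow, and its energy is 1.

A bar in column $i$ has resistance $1/(Hw_i)$. From a vertex on it we reach column 1 using at most one bar of each column up to $i$. We then descend along at most $H$ bars of column 1. Hence $R(x)\le3/(Hw_i)+4\le2^H$. Averaging with the weights $2w_i$ gives at most 10. ■

Suppose that we replace an edge of length $\ell$ by a sheet scaled by $\ell$, called a *copy of size $\ell$*. Distances between old vertices do not change, and neither does the sum of the squared edge lengths. By Lemma 17, effective resistances do not increase.

### 5.2 The Space

Let $\varepsilon_H=2^{-4^H}$, and let $a_H$ be the largest integer with $H^{-a_H}\ge\varepsilon_H$. Note that $a_H\ge H2^H$. For each $a\in\{a_H,\dots,a_H+H-1\}$ we build a finite *network*. Start with $H^{2a}$ edges of length $H^{-a}$ having a common lower endpoint $o$. Then repeatedly replace all edges longer than $\varepsilon_{2H}$ by copies of the sheet, oriented upward.

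In each network the squared edge lengths sum to 1. For every $\ell=H^{-a}>\varepsilon_{2H}$ with $a\ge a_H$, exactly one of the $H$ networks has copies of size $\ell$, and it has $\ell^{-2}$ of them.

A copy at depth $k$ is specified by an initial edge and a sequence of $k$ edges of the sheet. Let $R_1,\dots,R_k$ be the values of $R$ at the lower endpoints of these $k$ edges. Call the copy *typical* if $R_1+\dots+R_j\le20j$ for all $j\le k$. For a uniformly chosen copy, the $R_j$ are iid with mean at most 10. By the maximal ergodic inequality, at least half of the copies of each size are typical. Ancestors of typical copies are typical. The lower terminal of a typical copy at depth $k$ has resistance at most $20k$ to $o$. Its grid points have resistance at most $20k+2^H$.

Glue the networks for all $H=8,16,32,\dots$ at $o$, and use the shortest path metric. Let $\mathcal X_H$ be the set of grid points of the typical copies built with parameter $H$, and let
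$$\mathcal X=\{o\}\cup\bigcup_H\mathcal X_H.$$
Each $\mathcal X_H$ is finite and lies within $H\varepsilon_H$ of $o$, so $\mathcal X$ is compact. Rescaling it to diameter 1 changes only constants. The next two lemmas therefore prove Theorem 2.

**Lemma 18 (Covering numbers)** *The space $\mathcal X$ satisfies $N(\varepsilon)\asymp\varepsilon^{-2}$ for $0<\varepsilon\le1$.*

**Proof** We may assume that $\varepsilon\le\varepsilon_8$. For the lower bound, choose $H$ with $\varepsilon_{2H}<\varepsilon\le\varepsilon_H$, and a size $\ell$ with $\ell/H<\varepsilon\le\ell$. In the typical copies of this size, consider the grid points with $H/4\le j\le3H/4$. A path between two of them which passes through a terminal has length at least $\ell/2$. Any other path stays in one copy, and needs length $\ell/H$ for each unit change of a coordinate. Subgrids of spacing $\lceil\varepsilon H/\ell\rceil$ thus give $c(\ell/\varepsilon)^2$ points per copy, and $c\varepsilon^{-2}$ points in total, at mutual distances at least $\varepsilon/2$.

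For the upper bound, consider one network. If it has no copy of size greater than $\varepsilon$, it lies within $\varepsilon$ of $o$. Otherwise let $\ell$ be its smallest such size. Every point of $\mathcal X$ in this network is within $\varepsilon$ of a bar of a copy of size $\ell$.

If $\varepsilon<\ell/H$, the $2H^2$ bars of one copy are covered by $CH\ell/\varepsilon$ balls of radius $\varepsilon$. If $\varepsilon\ge\ell/H$, they are covered by $C(\ell/\varepsilon)^2$ balls of radius $C\varepsilon$. This is because two grid points with the same parity of $i+j$ are joined by at most $\max\{|i-i'|,|j-j'|\}$ bars. The network thus needs at most $C\varepsilon^{-2}\min\{1,H\varepsilon/\ell\}$ balls of radius $C\varepsilon$.

For fixed $H$, the sizes $\ell$ of different networks are distinct powers of $H$. So these minima sum to at most $3\min\{1,H\varepsilon/\varepsilon_{2H}\}$. Only values of $H$ with $H\varepsilon_H>\varepsilon$ occur. If $H_*$ is the largest, then those with $H\le H_*/4$ contribute at most $CH_*^2\,\varepsilon_{H_*}/\varepsilon_{H_*/2}\le C$ altogether. The other two values contribute at most 6. ■

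**Lemma 19 (Complexity)** *Every sample of $n\ge100$ points of $\mathcal X$ satisfies $\hat R_n\le C\sqrt{\log n/(n\log\log\log n)}$.*

**Proof** Extend the functions of $\mathcal B$ to the networks. Each sample point other than $o$ is a grid point of a typical copy. If that copy has size less than $1/n$, move the point to the lower terminal of the largest copy of size less than $1/n$ in its line of ancestors, the copy itself included. These moves change $n\hat R_n$ by at most 1.

Put $b_H=\min\{\log_2n,16^H\}/\log_2H$. A copy of size $H^{-a}\ge1/n$ has $a\le b_H$, and its depth is at most $b_H/H$. Suppose that some sample point from $\mathcal X_H$ does not end at $o$. Then such a copy exists, and so $H2^H\le a_H\le b_H$. After the moves, every sample point from $\mathcal X_H$ has resistance to $o$ at most
$$20(b_H/H+1)+2^H\le Cb_H/H.$$

Choose a unit flow $J_x$ to $o$ of least energy for each of these points. The squared edge lengths $\ell_e^2$ of the $H$ networks sum to $H$. Summing over these points,
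$$\mathbb E\sup_{f\in\mathcal B}\sum_x\sigma_x\big(f(x)-f(o)\big)\le\mathbb E\sum_e\ell_e\Big|\sum_x\sigma_xJ_x(e)\Big|\le\sqrt H\Big(\sum_x\|J_x\|_2^2\Big)^{1/2}\le C\sqrt{nb_H}.$$

It remains to sum over the dyadic $H$ with $2^H\le\log_2n$. Those with $16^H\le\sqrt{\log n}$ contribute at most $C\sqrt n(\log n)^{1/4}$. The others satisfy $H\asymp\log\log n$. There are boundedly many of them, and each has $b_H\le C\log n/\log\log\log n$. The value $f(o)$ contributes at most $\sqrt n$. ■

## 6. Discussion

We determined how much the worst case complexity of the Lipschitz unit ball can fall below its covering number bound. The discrepancy which von Luxburg and Bousquet observed on the square can be exceeded by a factor of order $\sqrt{\log\log\log n}$, and by no more. The distinction between masses and covering numbers is essential here. By Example 1, a distribution whose balls have mass $O(r^2)$ never has a better rate than the square. By Theorem 2, a space with the same covering numbers as the square can have a better rate for all distributions at once.

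The same rates hold for random bipartite matching. By duality and symmetrization, the expected matching cost per point lies between $R_n(P)-n^{-1/2}$ and $2R_n(P)$.

Our results concern the complexity of the whole unit ball, and hence the error bounds derived from it. They are not lower bounds on the risk of a particular algorithm. The distribution in Theorem 1 may depend on $n$. We proved sharpness at the critical growth $N(\varepsilon)\asymp\varepsilon^{-2}$, and do not claim that the triple logarithm is needed for every other growth. Finally, our example uses unbounded branching, and we do not know whether it can be realized inside a Euclidean space of fixed dimension.

## Appendix A. Proof of Lemma 9

We may assume that $\sum_ja_j^2=1$. For points $y,z$ at positive distance, define $v:J\to[-2,2]$ by $v(j)=(\varphi_j(y)-\varphi_j(z))/d(y,z)$. Let $\mathcal V$ be the class of these functions. The Lipschitz constant to be bounded is $\sup_{v\in\mathcal V}|\sum_ja_j\xi_jv(j)|$.

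The inequality $v(j)>\theta$ holds exactly when there is a $p$ such that, for all $p'$,
$$\alpha_{j,p}-\alpha_{j,p'}+\psi_p(y)-\psi_{p'}(z)-\theta\,d(y,z)>0.$$
For fixed $(j,\theta)$, the left sides are $D^2$ affine functions of the $2D+1$ parameters $\psi_p(y)$, $\psi_{p'}(z)$ and $d(y,z)$. Any $m$ affine functions on $\mathbb R^k$ have at most $(m+1)^k$ positivity patterns. If the subgraphs of $\mathcal V$ shatter $N$ pairs $(j,\theta)$, it follows that $2^N\le(ND^2+1)^{2D+1}$, and hence $N\le CD^2$.

A class bounded by 2 whose subgraphs have VC dimension at most $N\ge1$ has $L_2$ covering numbers at most $(C/\varepsilon)^{CN}$, for $0<\varepsilon\le2$ and every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7). We use the measure with weights $a_j^2$. By Hoeffding's inequality and the orthogonality of the $h_j$, the process $v\mapsto\sum_ja_j\xi_jv(j)$ has subgaussian increments for this $L_2$ distance. Adjoin $v=0$ to the class. Dudley's entropy bound in the subgaussian Orlicz norm (van der Vaart and Wellner, 1996, Corollary 2.2.5) then gives
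$$\Big\|\sup_{v\in\mathcal V}\Big|\sum_ja_j\xi_jv(j)\Big|\Big\|_4\le C\int_0^4\sqrt{D^2\log(C/\varepsilon)}\,d\varepsilon\le CD.\qquad■$$
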